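# The Cost of Approximating a Mapping and Its Derivatives with One Set of Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Suppose that a mapping and each of its derivatives can be approximated by a separate single hidden layer network. We ask how large one such network must be to approximate all of them at once. In the uniform norm the cost can be exponential. We exhibit a mapping of r inputs for which separate networks with r³ logistic units have errors tending to zero, while a single network needs more than* exp(*r*^{1/8}) *units to attain error one, whatever its weights and activation functions. If each unit may have its own activation function, the cost is unbounded already for two inputs. In the mean, separate networks can always be merged cheaply. For derivatives up to order m in L_p, 1 < p < ∞, on a domain starshaped with respect to a ball, merging multiplies the number of such units by at most 2^m and the errors by a constant. For Gaussian inputs the total mean square error does not increase. For a prescribed smooth activation function, merging on compact subsets requires only an average of the output weights and polylogarithmically many additional units.*

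**Keywords**—Approximation, Derivatives, Sobolev space, Ridge functions, Lower bounds, Feedforward networks.

## 1. INTRODUCTION

The ability of single hidden layer feedforward networks to approximate a mapping $f:\mathbb R^r\to\mathbb R$ together with its derivatives was established by Hornik, Stinchcombe, and White (1990) (HSW) and extended by Hornik (1991). Rates of approximation in Sobolev norms have since been obtained by Hornik, Stinchcombe, White, and Auer (1994), Mhaskar (1996), and Li, Mao, and Xu (2026), among others. Fitting derivatives is now also a training method in its own right (Czarnecki et al., 2017).

HSW were led to their theorem by a specific difficulty. Consider the output functions of networks with $q$ hidden units and activation function $G$,

$$\Sigma_q(G)\equiv\Big\{g: g(x)=\sum_{j=1}^q\beta_jG(w_j\cdot x+b_j);\ \beta_j,b_j\in\mathbb R,\ w_j\in\mathbb R^r\Big\}.$$

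One choice of weights may make $g$ close to $f$, a second may make $\partial g/\partial x_1$ close to $\partial f/\partial x_1$, and so on. These choices need not agree. HSW showed that the conflict disappears when arbitrarily many units are available. The later rate results treat particular smoothness classes in the worst case. Neither kind of result says, for a given $f$, whether small separate networks imply a small common network.

Our purpose is to answer this question. The answer depends sharply on how errors are measured.

In the uniform norm of HSW's main theorem, the conflict can be exponentially expensive. We construct a mapping for which *two* small networks between them approximate every derivative up to order $m$, while *one* network must have exponentially many units. The lower bound places no restriction on the weights or on the activation functions.

In $L_p$ norms with $1<p<\infty$, the conflict can be removed at small cost for every $f$. As a consequence, approximation by sums of ridge functions in a Sobolev norm is equivalent, function by function, to approximation of the derivatives in $L_p$.

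To our knowledge neither conclusion was previously available. For trigonometric polynomials, a positive result of this kind is due to Czipszer and Freud (1958), but there the approximants form a linear space. Exponential lower bounds for one hidden layer were given by Eldan and Shamir (2016) and Daniely (2017). Their targets are themselves hard to approximate, whereas ours is easy, as is each of its derivatives. Saremi (2019) and Chaudhari, Pranav, and Moura (2024) study networks whose vector output is exactly a gradient. Our negative results are related in spirit to the discovery of Bourgain and Brezis (2003) that bounded solutions of the divergence equation may exist and yet admit no linear construction.

Section 2 collects the background. Section 3 states the results. Section 4 discusses implementation and learning, and section 5 concludes. All proofs are in the Mathematical Appendix.

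## 2. BACKGROUND ON FUNCTION SPACES AND RIDGE FUNCTIONS

We use multi-index notation $D^\alpha$ and write $\partial_i$ for $\partial/\partial x_i$. For open $U\subset\mathbb R^r$, the norms of $L_p(U)$ and of the Sobolev space $W_p^m(U)$ are $\|\cdot\|_{p,U}$ and $\|\cdot\|_{m,p,U}$. The $m$-uniform norm on a set $K$ is

$$\|f\|_{m,\infty,K}\equiv\max_{|\alpha|\le m}\sup_{x\in K}|D^\alpha f(x)|.$$

DEFINITION 2.1. *A ridge function is a function $x\mapsto h(w\cdot x)$, with direction $w\in\mathbb R^r$ and profile $h\in C^\infty(\mathbb R)$. The set of sums of $q$ ridge functions is denoted $\Sigma_q^*$.* □

Thus $\Sigma_q^*$ consists of the networks in which every unit chooses its own activation function. Mollification preserves the directions of a sum of ridge functions, so our lower bounds for $\Sigma_q^*$ also cover nonsmooth activations, with derivatives understood weakly.

Following Maiorov and Pinkus (1999), we may also regard $\Sigma_q^*$ as coming from a single activation function. Enumerate the polynomials with rational coefficients as $P_1,P_2,\dots$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put

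$$G^*(t)=\sum_n\epsilon_n(\chi P_n)(t-5n).$$

If $\epsilon_n>0$ decreases fast enough, $G^*$ is rapidly decreasing and satisfies the hypotheses of HSW. On a bounded set, $\Sigma_q(G^*)$ and $\Sigma_q^*$ have the same $m$-uniform closure.

We use three known facts.

THEOREM 2.2 (Mhaskar, 1996; Pinkus, 1999). *If $G\in C^\infty(\mathbb R)$ is not a polynomial, then every polynomial of degree at most $d$ in $r$ variables is an $m$-uniform limit, on bounded sets, of elements of $\Sigma_{(d+1)^r}(G)$.* □

THEOREM 2.3 (the Bernstein–Walsh theorem in several variables; Siciak, 1962). *Let $K\subset\mathbb R^r$ be compact, let $\Omega\subset\mathbb C^r$ be a neighborhood of $K$, and let $m\ge0$. There are $C$ and $\vartheta<1$ with the following property. For every $u$ holomorphic on $\Omega$ with $|u|\le1$ and every $d$, some polynomial $P$ of degree at most $d$ satisfies $\|u-P\|_{m,\infty,K}\le C\vartheta^d$.* □

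A bounded open set $U$ is *starshaped with respect to a ball* $B\subset U$ if it contains every segment from a point of $B$ to a point of $U$. Every bounded convex open set is of this kind. Let $\theta$ be a smooth probability density with compact support in $B$, and put

$$R_ie(x)\equiv\int\theta(y)(x_i-y_i)\int_0^1e(y+t(x-y))\,dt\,dy.$$

The fundamental theorem of calculus gives

$$f=\int\theta f+\sum_{i=1}^rR_i\partial_if,\qquad f\in W_p^1(U).\tag{1}$$

For convex $U$, (1) holds with $\theta$ supported anywhere in $U$.

THEOREM 2.4 (Costabel & McIntosh, 2010, section 3). *If $U$ is bounded and starshaped with respect to $B$, and $1<p<\infty$, then each $R_i$ is bounded from $W_p^j(U)$ to $W_p^{j+1}(U)$, $j=0,1,\dots$.* □

## 3. MAIN RESULTS

We begin with the uniform norm. In the first three statements, $U=(-1,1)^r$ and $K=[-\frac12,\frac12]^r$.

THEOREM 3.1. *Let $m\ge1$, and let $G\in C^\infty(\mathbb R)$ not be a polynomial. For every sufficiently large $r$ there is $f\in C^\infty(\mathbb R^r)$ with the following properties.*

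*(i) For each $|\alpha|\le m$ there is $g_\alpha\in\Sigma_{r^3}(G)$ with*
$$\|D^\alpha f-D^\alpha g_\alpha\|_{\infty,U}\le r^{-1/9}.$$
*Only two distinct networks occur among the $g_\alpha$.*

*(ii) If $N\le\exp(r^{1/8})$, then $\|f-g\|_{m,\infty,K}>1$ for every $g\in\Sigma_N^*$.* □

The logistic and hyperbolic tangent functions are covered. The mapping $f$ is explicit: it is a rational function of sines of the rescaled inputs.

A small number of inputs does not remove the difficulty.

THEOREM 3.2. *There is an absolute constant $c>0$ such that, for all $r\ge2$ and all $q,N\in\mathbb N$, there is $f\in C^\infty(\mathbb R^r)$ with the following properties.*

*(i) For each $|\alpha|\le1$ there is $g_\alpha\in\Sigma_q^*$ with $\|D^\alpha f-D^\alpha g_\alpha\|_{\infty,U}\le1$.*

*(ii) Every $g\in\Sigma_N^*$ has $\|f-g\|_{1,\infty,K}\ge cq-1$.* □

Here $N$ is arbitrary. Hence no function of $q$ bounds the number of units needed to come within a constant factor of the separate errors.

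Merging is possible in the uniform norm if a larger loss of accuracy is accepted. In the next results we allow arbitrary sums of ridge functions $v_\alpha$ as approximations to $D^\alpha f$, which includes the case $v_\alpha=D^\alpha g_\alpha$. We write $q=\sum_\alpha q_\alpha$ for the total number of their units, with each $q_\alpha\ge1$.

PROPOSITION 3.3. *Let $f\in C^2(U)$, $v_i\in\Sigma^*_{q_i}$ and $\varepsilon>0$. Suppose that $|\partial_if-v_i|\le\varepsilon$ and $|\partial_j(\partial_if-v_i)|\le L$ on $U$ for all $i,j$. Then some $g\in\Sigma_{2q}^*$ satisfies*
$$\|f-g\|_{1,\infty,U}\le Cr\varepsilon\log(2+L/\varepsilon),$$
*where $C$ is an absolute constant.* □

Theorem 3.2 shows that the dependence on $L$ cannot be dropped. In the example of Theorem 3.1, with sinusoidal profiles, $L/\varepsilon$ is polynomial in $r$. A positive power of $r$ is therefore needed as well, even if polynomially many further units are allowed.

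For errors measured in the mean, the situation is entirely different.

THEOREM 3.4. *Let $U$ be bounded and starshaped with respect to a ball, let $1<p<\infty$, and let $f\in W_p^m(U)$, $m\ge1$. Suppose that $v_\alpha\in\Sigma_{q_\alpha}^*$ and $\varepsilon_0,\dots,\varepsilon_m>0$ satisfy*
$$\|D^\alpha f-v_\alpha\|_{p,U}\le\varepsilon_{|\alpha|},\qquad|\alpha|\le m.$$
*Then there is one $g\in\Sigma^*_{2^mq}$ such that*
$$\|f-g\|_{k,p,U}\le C\varepsilon_k\qquad\text{for every }k=0,\dots,m.$$
*The constant $C$ depends only on $U$, $m$ and $p$.* □

Each order of derivative keeps its own accuracy, however different the $\varepsilon_k$ are. No bound on the weights or profiles is required.

To express this in terms of best approximation, put $E_n^m(f)\equiv\inf\{\|f-g\|_{m,p,U}:g\in\Sigma_n^*\}$.

COROLLARY 3.5. *For $U$, $p$ and $m$ as in Theorem 3.4, let $A=2^m\binom{m+r}{r}$. Then for every $f\in W_p^m(U)$ and every $n$,*
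$$C^{-1}E_{An}^m(f)\le\max_{|\alpha|=m}E_n^0(D^\alpha f)\le E_n^m(f).$$
*In particular, for $s>0$, $E_n^m(f)=O(n^{-s})$ if and only if $E_n^0(D^\alpha f)=O(n^{-s})$ for all $|\alpha|=m$.* □

By Theorem 3.2, the first inequality fails for $p=\infty$, $m=1$ and $r\ge2$, even if $An$ is replaced by an arbitrary function of $n$.

The constant in Theorem 3.4 depends on the dimension through $U$. For Gaussian inputs it can be eliminated.

THEOREM 3.6. *Let $\mu$ be the standard Gaussian measure on $\mathbb R^r$. Let $\lambda_0,\dots,\lambda_m>0$ and put $c_\alpha=\lambda_{|\alpha|}|\alpha|!/\alpha!$. Suppose that $D^\alpha f\in L_2(\mu)$, that $v_\alpha$ is a sum of $q_\alpha$ ridge functions belonging to $L_2(\mu)$, and that*
$$\sum_{|\alpha|\le m}c_\alpha\int(D^\alpha f-v_\alpha)^2\,d\mu<\varepsilon^2.$$
*Then for some $g\in\Sigma_{2^mq}^*$ the same inequality holds with $D^\alpha g$ in place of $v_\alpha$.* □

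Theorems 3.4 and 3.6 change the profiles. Our last result keeps both the activation function and the hidden weights, and applies to every bounded open set. We pool the hidden units of the separate networks, setting unused output weights to zero.

THEOREM 3.7. *Let $U$ be bounded and open, $1<p<\infty$, $m\ge1$, $f\in W_p^m(U)$, $G\in C^m(\mathbb R)$ and $\varepsilon>0$. For $|\alpha|=m$ let*
$$g_\alpha(x)=\sum_{j=1}^q\beta_{\alpha j}G(w_j\cdot x+b_j),\qquad w_j\ne0,$$
*satisfy $\|D^\alpha f-D^\alpha g_\alpha\|_{p,U}\le\varepsilon$. Define*
$$\bar g(x)=\sum_{j=1}^q\beta_jG(w_j\cdot x+b_j),\qquad\beta_j=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\frac{w_j^{2\alpha}}{|w_j|^{2m}}\,\beta_{\alpha j},\tag{2}$$
*where $|w_j|$ is the Euclidean norm.*

*(i) There is $u$ with $\Delta^mu=0$ in $U$ and $\|f-\bar g-u\|_{m,p,U}\le C\varepsilon$.*

*(ii) Suppose also that $G\in C^\infty(\mathbb R)$ is not a polynomial, and that $V$ is open with compact closure in $U$. Then by adding at most*
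$$C\log^r\big(2+\|f-\bar g\|_{p,U}/\varepsilon\big)$$
*units to $\bar g$ one obtains a network $g$ with $\|f-g\|_{m,p,V}\le C\varepsilon$.*

*The constants depend only on $U$, $V$, $m$ and $p$.* □

## 4. NETWORK IMPLEMENTATION AND SOME REMARKS ON LEARNING

The rule (2) requires no retraining. By the multinomial theorem, $\beta_j$ is a convex combination of the $\beta_{\alpha j}$, so no output weight grows. For first derivatives the rule reads

$$\beta_j=\sum_{i=1}^r\frac{w_{ji}^2}{|w_j|^2}\,\beta_{ij}.$$

The network trained on $\partial_if$ influences a unit in proportion to the squared component of that unit along the $i$th axis. What is left over is harmonic, up to the original error. In a fixed dimension, with bounded $G$ and with $\|f\|_{p,U}$, the output weights and $1/\varepsilon$ polynomial in $q$, the merged network has $q+O(\log^rq)$ units.

For a mean square criterion, our results limit what can be gained in representation by giving each derivative its own output unit. For a worst case criterion, Theorem 3.1 shows that the gain can be exponential. Success in fitting every derivative separately does not then imply that a common network of manageable size exists. This obstruction applies to every learning procedure, since it concerns the networks themselves.

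## 5. SUMMARY AND CONCLUDING REMARKS

Requiring one set of weights to serve for a mapping and all of its derivatives costs little in $L_p$, $1<p<\infty$. In the uniform norm it can cost exponentially many units for the familiar activation functions, and arbitrarily many for unrestricted profiles.

Three questions are not settled here. We have not treated $p=1$. For a prescribed activation function, Theorem 3.7(ii) does not extend up to the boundary. Finally, our bounds place the loss of uniform accuracy in a polynomial size merger of first derivatives between $r^{1/4}$ and $r$, apart from logarithms, and we do not know the correct exponent.

## MATHEMATICAL APPENDIX

The proof of Theorem 3.1 rests on an inequality satisfied by every bounded sum of ridge functions.

Let $k$ be large. For each of the $k^2$ pairs $s=(a,b)\in\{1,\dots,k\}^2$ take four variables $\xi_{s0},\xi_{s1},\eta_{s0},\eta_{s1}$, and put

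$$Z_s(\xi,\eta)=\frac14\sum_{\mu,\nu\in\{0,1\}}(-1)^{\mu\nu}\sin\xi_{s\mu}\sin\eta_{s\nu}\in[-1,1].$$

Let $J=[-k/2,k/2]^{4k^2}$.

LEMMA A.1. *For large $k$ there are a number $\kappa\ge1/10$ and linear functionals $L_s$, each given by integration against a bounded function on $J$, such that $L_sZ_s=\kappa$, $L_sZ_{s'}=0$ for $s'\ne s$, and*
$$\sum_s|L_se|\le C\log(Nk)\,\sup_J|e|\qquad\text{for all }e\in\Sigma_N^*.$$
*The constant $C$ is absolute.* □

The rank bound in the proof is an analytic counterpart of the partial derivative method of Nisan and Wigderson (1997). The signs $z_s$ and their spectral estimate come from the pattern matrix method of Sherstov (2011).

*Proof.* Let $\rho$ be the probability density proportional to $(e^{-|t|}-e^{-k/2})_+$. For $\sigma=\pm1$, the function $\rho-\sigma\rho'$ has integral one. It is nonnegative on one half of $[-k/2,k/2]$, and on the other half it is a negative constant of modulus at most $e^{-k/2}$. Its $L_1$ norm is therefore at most $1+ke^{-k/2}$.

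For $\sigma,\tau\in\{\pm1\}^{2k^2}$ define

$$\bar e(\sigma,\tau)=\int_Je(\xi,\eta)\prod_\iota(\rho-\sigma_\iota\rho')(\xi_\iota)\prod_\iota(\rho-\tau_\iota\rho')(\eta_\iota)\,d\xi\,d\eta.$$

Normalize so that $\sup_J|e|\le1$. Then $|\bar e|\le(1+ke^{-k/2})^{4k^2}\le2$ for large $k$.

We claim that the matrix $\bar e$ has rank at most $R=N(2k^2+1)$. For one ridge function $h(w\cdot\xi+w'\cdot\eta)$, integration by parts in $\xi$ replaces each factor $\rho-\sigma_\iota\rho'$ by $\rho$, and replaces $h$ by

$$\prod_\iota(1+\sigma_\iota\,\partial/\partial\xi_\iota)\,h=\sum_{d=0}^{2k^2}\mathsf e_d(\sigma w)\,h^{(d)}.$$

Here $\mathsf e_d(\sigma w)$ is the $d$th elementary symmetric function of the numbers $\sigma_\iota w_\iota$. After integration, each term is a function of $\sigma$ times a function of $\tau$. This proves the claim.

Now let $\sigma,\tau$ be uniformly distributed, and put

$$z_s=\tfrac12\sum_{\mu,\nu}(-1)^{\mu\nu}\sigma_{s\mu}\tau_{s\nu},\qquad L_se=\mathbb E[\bar e\,z_s].$$

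The $z_s$ are independent, take only the values $\pm1$, and have mean zero. Since $\int\sin t\,(\rho-\sigma\rho')\,dt=\sigma\int\rho\cos t\,dt$, we have

$$\bar Z_s=\kappa z_s,\qquad\kappa=\tfrac12\Big(\int\rho\cos t\,dt\Big)^2.$$

As $k\to\infty$, $\kappa\to1/8$. This gives the stated values of $L_sZ_{s'}$.

Fix signs $\epsilon_s$ and consider the polynomial

$$\pi(t)=\mathbb E\Big[\bar e\prod_s(1+t\epsilon_sz_s)\Big]=\sum_d\pi_dt^d.$$

For $t\in[-1,1]$ the product is nonnegative with mean one, so $|\pi(t)|\le2$.

To bound the coefficients, regard functions of $(\sigma,\tau)$ as kernels of operators on $L_2$ of the uniform probability measure. Within one block $s$, the kernel $z_s$ acts on the span of the two coordinate functions by the matrix $\frac12\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$, which has norm $2^{-1/2}$. Hence $z_S=\prod_{s\in S}z_s$ has norm $2^{-|S|/2}$.

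The row and column spaces of $z_S$ are spanned by the monomials containing exactly one variable from each block in $S$ and no others. These spaces are orthogonal for different $S$. Thus $\sum_{|S|=d}\epsilon_Sz_S$, where $\epsilon_S=\prod_{s\in S}\epsilon_s$, has operator norm $2^{-d/2}$. The trace norm of $\bar e$ is at most $\sqrt R\,(\mathbb E\bar e^2)^{1/2}\le2\sqrt R$. Therefore

$$|\pi_d|\le2\sqrt R\;2^{-d/2}.$$

Let $D=\lceil\log_2R\rceil$. Then $\sum_{d>D}|\pi_d|<5$, so the part of $\pi$ of degree at most $D$ is bounded by $7$ on $[-1,1]$. Bernstein's inequality at $t=0$ gives $|\pi_1|\le7D$. Since $\pi_1=\sum_s\epsilon_sL_se$ and the signs were arbitrary, the lemma follows. □

**Proof of Theorem 3.1.** There are four steps. Constants may depend on $m$.

Let $k$ be the largest power of two with $5k^2\le r$, so that $k>\sqrt{r/20}$. We use the variables $\xi,\eta$ above and two further groups $x,y\in\mathbb R^k$. The mapping will not depend on the remaining inputs, which we set to zero in the lower bound.

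*Step 1: The construction.* Let $H$ be a $k\times k$ Hadamard matrix, with entries $\pm1$ and $HH^T=kI$. Regard $Z=(Z_{ab})$ as a matrix and put

$$W=k^{-2}HZH^T.$$

Then $\sum_{i,j}W_{ij}^2=k^{-2}\sum_{a,b}Z_{ab}^2\le1$, and so $\sum_{i,j}|W_{ij}|\le k$. Define

$$A_i=\frac1k+\sum_jW_{ij}^2,\qquad B_j=\frac1k+\sum_iW_{ij}^2,$$

$$P_{ij}=\frac{B_j}{A_i+B_j}W_{ij},\qquad Q_{ij}=\frac{A_i}{A_i+B_j}W_{ij}.$$

This is a smooth form of the familiar splitting of a square summable matrix into a part with summable rows and a part with summable columns. Indeed $W=P+Q$, $\sum_jB_j\le2$ and $(A_i+B_j)^2\ge4A_iB_j$. By the Cauchy–Schwarz inequality and symmetry,

$$\sum_j|P_{ij}|\le A_i^{1/2}\Big(\sum_j\frac{B_j}{4A_i}\Big)^{1/2}\le1,\qquad\sum_i|Q_{ij}|\le1.\tag{A.1}$$

Put

$$F=\sum_{i,j}Q_{ij}\sin x_i\sin y_j,\qquad F_1=\sum_{i,j}W_{ij}\sin x_i\sin y_j.$$

*Step 2: Every derivative of $F$ of order $1,\dots,m$ is within a constant of the corresponding derivative of $F_1$ or of $0$.*

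By (A.1), for $\alpha\ne0$,

$$\begin{aligned}|D^\alpha(F-F_1)|&\le1&&\text{if }\alpha\text{ involves only }x,\\|D^\alpha F|&\le1&&\text{if }\alpha\text{ involves some }y_j\text{ but neither }\xi\text{ nor }\eta.\end{aligned}\tag{A.2}$$

For the remaining derivatives, first treat the $Z_{ab}$ as independent variables. The first derivatives of $W_{ij}$ are $\pm k^{-2}$. Since $A_i\ge1/k$, the first derivatives of $A_i$ have modulus at most

$$2k^{-2}\sum_j|W_{ij}|\le2k^{-3/2}A_i^{1/2}\le2A_i/k.$$

Its second derivatives have modulus at most $2k^{-3}\le2A_i/k^2$, and its higher derivatives vanish. The same holds for $B_j$. Hence the derivatives of $A_i/(A_i+B_j)$ of order $d\le m$ are $O(k^{-d})$.

It follows that each derivative of $Q_{ij}$ of order $1,\dots,m$ is $O(|W_{ij}|/k+k^{-2})$. These bounds sum over $i,j$ to $O(1)$. Each coordinate of $\xi$ or $\eta$ enters only one $Z_{ab}$, so the chain rule gives

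$$|D^\alpha F|\le C\qquad\text{if }|\alpha|\le m\text{ and }\alpha\text{ involves }\xi\text{ or }\eta.\tag{A.3}$$

In every case $|D^\alpha F|\le Ck$ for $|\alpha|\le m$.

*Step 3: Suppose that $g\in\Sigma_N^*$ and that $|D^\alpha(F-g)|\le M$ for all $|\alpha|=m$ whenever all coordinates lie in $[-k/2,k/2]$. Then*

$$(M+1)\log(Nk)\ge c\sqrt{k/\log k}.\tag{A.4}$$

Expanding products of four sines shows that $F_1$ is a linear combination of at most $32k^4$ cosines of signed sums of four coordinates. The absolute values of the coefficients sum to at most $k^2$.

For fixed $(x,y)$, the functions $\partial_{x_i}^m(F_1-g)$ and $\partial_{y_j}^mg$ are therefore sums of at most $N+32k^4$ ridge functions of $(\xi,\eta)$. By (A.2) they are bounded by $M+1$. Apply Lemma A.1 in the variables $(\xi,\eta)$. With $\Lambda=C(M+1)\log(Nk)$ we obtain, for all $i,j$ and all $(x,y)$ in the cube,

$$\sum_{a,b}\big|\partial_{x_i}^mL_{ab}(F_1-g)\big|\le\Lambda,\qquad\sum_{a,b}\big|\partial_{y_j}^mL_{ab}g\big|\le\Lambda.\tag{A.5}$$

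Introduce the commuting differential operators

$$X_a=\sum_iH_{ia}\partial_{x_i}^m,\qquad Y_b=\sum_jH_{jb}\partial_{y_j}^m.$$

Since $L_{ab}F_1=\kappa k^{-2}\sum_{i,j}H_{ia}H_{jb}\sin x_i\sin y_j$, we have

$$X_aY_bL_{ab}F_1=\kappa k^{-2}\sum_{i,j}\sin^{(m)}(x_i)\sin^{(m)}(y_j).$$

Fix a probability density $\varphi=\psi^{2m}$, with $\psi$ smooth and supported in $(-2\pi,2\pi)$, such that $\kappa_1=\int\varphi\sin^{(m)}\ne0$. Because $|\varphi^{(m)}|\le C|\psi|^m$, the integral of $(\varphi^{(m)})^2/\varphi$ is finite. Let $\Phi=\prod_i\varphi(x_i)\prod_j\varphi(y_j)$.

Write $F_1=(F_1-g)+g$. Integrate by parts in $y$ in the first term and in $x$ in the second. By (A.5),

$$\begin{aligned}\kappa\kappa_1^2k^2&=\sum_{a,b}\int\Phi\,X_aY_bL_{ab}F_1\\&\le\sum_{a,b}\int|X_aL_{ab}(F_1-g)|\,|Y_b\Phi|+\sum_{a,b}\int|Y_bL_{ab}g|\,|X_a\Phi|\\&\le k\Lambda\Big(\int\max_b|Y_b\Phi|+\int\max_a|X_a\Phi|\Big).\end{aligned}$$

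Under the density $\Phi$, the variables $T_i=(\varphi^{(m)}/\varphi)(x_i)$ are independent, with mean zero and a fixed finite variance. Symmetrization and the standard maximal inequality for sums of random signs give

$$\int\max_a|X_a\Phi|=\mathbb E\max_a\Big|\sum_iH_{ia}T_i\Big|\le2\sqrt{2\log(2k)}\;\mathbb E\Big(\sum_iT_i^2\Big)^{1/2}\le C\sqrt{k\log k}.$$

The same holds for the $Y_b$. Thus $k^2\le Ck\Lambda\sqrt{k\log k}$, which is (A.4).

*Step 4: Rescaling.* On $[-4k,4k]$, the cosine is within $k^{-2}/2$, in the $m$-uniform norm, of a Taylor polynomial of degree $Ck$. Apply Theorem 2.2 in one variable to each cosine in $F_1$. This gives a network $F_2$, with activation $G$ and $Ck^5\le r^3$ units, that is $m$-uniformly within $1$ of $F_1$ on $[-k,k]^r$.

Put $\delta=r^{-1/9}/C_1$, with $C_1$ a large constant. For $X\in\mathbb R^r$ define

$$f(X)=\delta k^{-m}F(kX).$$

Let $g_\alpha(X)=\delta k^{-m}F_2(kX)$ if $|\alpha|=m$ and $\alpha$ involves only $x$. Let $g_\alpha=0$ otherwise. For $|\alpha|=m$, (i) follows from (A.2) and (A.3). For $|\alpha|<m$ it follows from $|D^\alpha f|\le\delta k^{-1}\cdot Ck$.

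Finally, suppose that $g\in\Sigma_N^*$ and $\|f-g\|_{m,\infty,K}\le1$. Step 3 applies to $\delta^{-1}k^mg(\cdot/k)$ with $M=1/\delta$, and gives

$$\log(Nk)\ge c\,r^{1/4-1/9}/\sqrt{\log r}.$$

Since $1/4-1/9>1/8$, we get $N>\exp(r^{1/8})$ for large $r$. □

**Proof of Theorem 3.2.** The mapping will depend on two inputs. The restriction of a ridge function to a plane is a ridge function, so we may take $r=2$. Fix $q$ and $N$.

*Step 1: A sum of $q$ ridge fields that is close to a gradient.* For $j=1,\dots,q$ let $w_j=(1,j)$, and let $t_j$ be a unit vector orthogonal to $w_j$. Call the lines $w_j\cdot x=n$, $n\in\mathbb Z$, the $j$th family. The set $\Gamma$ of points where lines of different families meet is a finite union of cosets of $\mathbb Z^2$.

Choose widths $\delta_1>\dots>\delta_q>0$, depending only on $q$, with $\delta_1$ and the ratios $\delta_{j+1}/\delta_j$ sufficiently small. Let $p_1,\dots,p_q$ be distinct odd primes, to be chosen in Step 3, and let $z_j(n)$ be the Legendre symbol modulo $p_j$. With $\chi$ as in section 2, put

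$$v_j(x)=t_j\sum_{n\in\mathbb Z}z_j(n)\,\chi\Big(\frac{w_j\cdot x-n}{|w_j|\delta_j}\Big),$$

$$F_j(x)=\sum_{P\in\Gamma}\chi\Big(\frac{2|x-P|}{\delta_j}\Big)\,v_j(P)\cdot(x-P).$$

For small $\delta_1$, the field $v_j$ is constant on each of the disjoint discs of radius $\delta_j$ about the points of $\Gamma$. It is zero on those whose centers are not on the $j$th family. Therefore $e_j=v_j-\nabla F_j$ has three properties:

- it is bounded by an absolute constant;
- it is supported within $2\delta_j$ of the $j$th family;
- it vanishes within $\delta_j/2$ of $\Gamma$.

If $e_i(x)$ and $e_j(x)$ are both nonzero and $i<j$, then $x$ is within $C_q\delta_i$ of $\Gamma$, where $C_q$ depends only on $q$. By the choice of the ratios, $e_h(x)=0$ for all $h<i$. Hence at most two of the $e_j$ are nonzero at any point. With $v=\sum_jv_j$ and $F=\sum_jF_j$,

$$|v-\nabla F|\le C_0\quad\text{on }\mathbb R^2,\tag{A.6}$$

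where $C_0$ is absolute. Both $v$ and $F$ are periodic with respect to $p\mathbb Z^2$, where $p=p_1\cdots p_q$.

*Step 2: Passage to a periodic field.* Suppose that for arbitrarily large $M$ there is $g_M\in\Sigma_N^*$ such that both components of $\nabla g_M-v$ are bounded by $q/5$ on $[-M/2,M/2]^2$.

Average $\nabla g_M$ over the translations by $p\mathbb Z^2\cap[-\sqrt M,\sqrt M]^2$. On $[-M/4,M/4]^2$ the average satisfies the same bound. It is curl free, and it is annihilated by a product of $N$ derivatives in unit directions, one orthogonal to each direction of $g_M$.

Pass to a subsequence along which these directions converge and the averages converge weak-star on bounded sets. The limit $V$ is curl free, and both components of $V-v$ are bounded by $q/5$. It is $p\mathbb Z^2$-periodic, since a translation by a period changes a vanishing fraction of the terms in the average. It is also annihilated by the limiting product of derivatives.

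Consequently the Fourier coefficients $\hat V(n)$, $n\in\mathbb Z^2$, are supported on at most $N$ lines through the origin. For $n\ne0$, $\hat V(n)$ is parallel to $n$. Since $|V|\le2q$, we also have $\sum_n|\hat V(n)|^2\le4q^2$.

*Step 3: No such $V$ exists if the primes are large.* Let $\varrho$ be a standard mollifier supported in the disc of radius $\delta_q$, so that $|\hat\varrho(\omega)|\le C(1+\delta_q|\omega|)^{-1}$. Put $V^*=V*\varrho$.

Let $P$ be uniform on $(\mathbb Z/p\mathbb Z)^2$ and write $z_j$ for $z_j(w_j\cdot P)$. By the Chinese remainder theorem the $z_j$ are independent, with mean zero and variance $1-1/p_j$. Also $(v*\varrho)(P)=\sum_jz_jt_j$.

Define a random vector $\Psi$ by the Riesz products

$$\Psi_\ell=\frac12\prod_j(1+z_jt_{j\ell})-\frac12\prod_j(1-z_jt_{j\ell}),\qquad\ell=1,2.$$

Then $\mathbb E\Psi=0$, $\mathbb E|\Psi_\ell|\le1$, and $\mathbb E[\Psi\cdot\sum_jz_jt_j]=\sum_j(1-1/p_j)\ge q/2$. Hence

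$$\mathbb E[\Psi\cdot V^*(P)]\ge q/2-2q/5=q/10.\tag{A.7}$$

On the other hand, $V^*$ is a constant plus at most $N$ fields

$$V_u(x)=\sum_{n\ne0}\hat V(nu)\,\hat\varrho(nu/p)\,e^{2\pi in\,u\cdot x/p},$$

with $u\in\mathbb Z^2$ primitive. Each $V_u$ is parallel to $u$. Expand $\Psi$ in the monomials $z_S=\prod_{j\in S}z_j$, $S\ne\varnothing$. The coefficients have components of modulus at most one, and the coefficient of $z_j$ is $t_j$. The pair $S=\{j\}$, $u=\pm w_j$ contributes nothing to (A.7), since $t_j\cdot w_j=0$.

Consider any other pair $(S,u)$, and put $p_S=\prod_{j\in S}p_j$. The mean $\mathbb E[z_Se^{2\pi in\,u\cdot P/p}]$ factors over the primes.

- For $j\notin S$, the factor vanishes unless $p_j$ divides $n$.
- For $j\in S$, the factor vanishes unless $nu$ is a nonzero multiple of $w_j$ modulo $p_j$. In that case it is a normalized Gauss sum, of modulus $p_j^{-1/2}$.

Some $j\in S$ has $u\ne\pm w_j$. If the pair contributes at all, then $p_j$ divides the nonzero integer $\det(u,w_j)$, so $|u|\ge p_j/(2q)$. By the Cauchy–Schwarz inequality,

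$$|\mathbb E[z_SV_u(P)]|\le2q\,p_S^{-1/2}\Big(\sum_{n\ne0}|\hat\varrho(nu/p_S)|^2\Big)^{1/2}\le\frac{Cq}{\sqrt{\delta_q|u|}}.$$

There are at most $2^qN$ pairs. If all the primes are large enough in terms of $q$ and $N$, their total contribution is less than $q/10$. This contradicts (A.7).

*Step 4: Rescaling.* Fix such primes. By Steps 2 and 3, no $g_M$ exists once $M$ is large. For such $M$ put $f(x)=F(Mx)/(C_0M)$. Enlarging $M$, we have $|f|\le1$, so $g_0=0$ serves for $\alpha=0$.

Both coordinates of every $w_j$ are nonzero. Integrating the profiles therefore gives $g_\ell\in\Sigma_q^*$ such that $\partial_\ell g_\ell(x)$ is the $\ell$th component of $v(Mx)/C_0$. Now (A.6) gives (i). Together with the nonexistence of $g_M$, it also gives (ii), with $c=1/(5C_0)$. □

The positive results use the linear spaces

$$\mathcal M(\alpha,w)=\Big\{\sum_{\nu\le\alpha}x^\nu h_\nu(w\cdot x):h_\nu\in C^\infty(\mathbb R)\Big\}.$$

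LEMMA A.2. *(a) Every element of $\mathcal M(\alpha,w)$ is an $m$-uniform limit, on bounded sets, of elements of $\Sigma^*_{2^{|\alpha|}}$. If the $h_\nu$ are polynomials, the approximants may be taken to be polynomials of bounded degree with convergent coefficients.*

*(b) The operator $R_i$ maps $\mathcal M(\alpha,w)$ into $\mathcal M(\alpha+\mathbf e_i,w)$, where $\mathbf e_i$ is the $i$th unit multi-index. It maps polynomials of degree $d$ to polynomials of degree at most $d+1$.*

*(c) The operator $M_he(x)=\int\theta(y)\,e((1-h)x+hy)\,dy$ maps $\mathcal M(\alpha,w)$ into itself.* □

*Proof.* If $H^{(|\nu|)}=h$, then $x^\nu h(w\cdot x)=D_w^\nu[H(w\cdot x)]$. Replace this derivative by a forward difference quotient with step tending to zero. For all $\nu\le\alpha$ together, only $\prod_i(\alpha_i+1)\le2^{|\alpha|}$ directions occur. This proves (a).

For fixed $y$ and $t$, substitution of $tx+(1-t)y$ for $x$ turns $x^\nu$ into a combination of monomials $x^{\nu'}$, $\nu'\le\nu$. It turns $h(w\cdot x)$ into another function of $w\cdot x$. Multiplying by $x_i-y_i$ where required, and integrating over the parameters, gives (b) and (c). □

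Let $\mathcal M$ be the sum of the spaces $\mathcal M(\alpha,w)$, over all $\alpha$ and all directions $w$ occurring in $v_\alpha$. By Lemma A.2(a), every element of $\mathcal M$ is a limit of elements of $\Sigma_{2^mq}^*$. In the proofs of Proposition 3.3 and Theorems 3.4 and 3.6 it therefore suffices to find the approximant in $\mathcal M$.

**Proof of Proposition 3.3.** Take $\theta$ to be a product of copies of one fixed smooth density supported in $(-1,1)$. Then $\int|\partial_j\theta|$ is an absolute constant. Put $g=\int\theta f+\sum_iR_iv_i\in\mathcal M$ and $e_i=\partial_if-v_i$. By (1),

$$f-g=\int_0^1E_t\,dt,\qquad E_t(x)=\sum_i\int\theta(y)(x_i-y_i)\,e_i(y+t(x-y))\,dy.$$

Clearly $|E_t|\le2r\varepsilon$ and $|\partial_jE_t|\le\varepsilon+2rL$. On $e_i(y+t(x-y))$, the derivative in $x_j$ equals $t/(1-t)$ times the derivative in $y_j$. Integration by parts thus also gives $|\partial_jE_t|\le Cr\varepsilon/(1-t)$. Integrating the smaller of the two bounds over $t$ proves the result. □

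**Proof of Theorem 3.4.** Write $\|\cdot\|_k$ for $\|\cdot\|_{k,p,U}$. Since every $q_\alpha\ge1$, the space $\mathcal M$ contains all polynomials of degree at most $m$.

*Step 1: One order at a time.* Applying (1) $k$ times gives

$$f=\Pi_k+\sum_{i_1,\dots,i_k}R_{i_1}\cdots R_{i_k}\,\partial_{i_1}\cdots\partial_{i_k}f,$$

where $\Pi_k$ is a polynomial of degree less than $k$. Define $f_k$ by replacing each derivative $D^\alpha f$ on the right by $v_\alpha$, and put $f_0=v_0$. By Lemma A.2(b), $f_k\in\mathcal M$. By Theorem 2.4,

$$\|f-f_k\|_k\le C\varepsilon_k,\qquad0\le k\le m.$$

*Step 2: Smoothing operators.* Let $0<h\le1/2$. For $y\in B$, the map $x\mapsto(1-h)x+hy$ sends $U$ into itself with Jacobian at least $2^{-r}$. Also $D^\alpha M_h=(1-h)^{|\alpha|}M_hD^\alpha$. Hence the $M_h$ are uniformly bounded on each $W_p^k(U)$.

Moving derivatives onto $\theta$ gives $\|M_he\|_j\le Ch^{k-j}\|e\|_k$ for $j\ge k$. Integration along segments gives $\|(I-M_h)e\|_j\le Ch\|e\|_{j+1}$. Put

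$$S_h=I-(I-M_h)^m=M_h\sum_{i<m}(I-M_h)^i,\qquad S_0=I.$$

These operators preserve $\mathcal M$, and

$$\begin{aligned}\|(I-S_h)e\|_j&\le Ch^{k-j}\|e\|_k&&(j\le k\le m),\\\|S_he\|_j&\le Ch^{k-j}\|e\|_k&&(k\le j\le m).\end{aligned}\tag{A.8}$$

*Step 3: Blending the orders.* Choose $1/2=h_0>h_1>\dots>h_s=0$, with $s\le m+1$, so that a single index $k_i$ minimizes $\varepsilon_kh^k$ over $k$ for all $h\in[h_i,h_{i-1}]$. Necessarily $k_s=m$. Set

$$g=S_{h_0}f_{k_1}+\sum_{i=1}^s(S_{h_i}-S_{h_{i-1}})f_{k_i}\in\mathcal M.$$

The operators on the right sum to $I$. Thus $f-g$ is given by the same expression with $f-f_k$ in place of $f_k$.

Fix $j\le m$. The first term has $\|\cdot\|_j$ norm at most $C\varepsilon_{k_1}\le C'\varepsilon_j$. By (A.8), the $i$th term of the sum has norm at most

$$Ch_{i-1}^{k_i-j}\varepsilon_{k_i}\quad\text{if }j\le k_i,\qquad\qquad Ch_i^{k_i-j}\varepsilon_{k_i}\quad\text{if }j>k_i.$$

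In the second case $i<s$, so $h_i>0$. Both quantities are at most $C\varepsilon_j$, by the minimizing property of $k_i$. □

**Proof of Corollary 3.5.** For the first inequality, apply Theorem 3.4 with nearly best $v_\alpha\in\Sigma_n^*$ for $|\alpha|=m$ and with $v_\alpha=0$ for $|\alpha|<m$. The second holds because $D^\alpha$ maps $\Sigma_n^*$ into itself. □

**Proof of Theorem 3.6.** Polynomials are dense in $L_2$ of a Gaussian measure on the line, and the hypothesis is a strict inequality. We may therefore assume that all profiles are polynomials and all directions are unit vectors.

The adjoint of $\partial_i$ in $L_2(\mu)$ is $\delta_i=x_i-\partial_i$. The operator $\mathcal N=\sum_i\delta_i\partial_i$ multiplies Hermite polynomials of total degree $n$ by $n$, and

$$\sum_{|\alpha|\le m}c_\alpha\delta^\alpha D^\alpha=\pi(\mathcal N),\qquad\pi(n)=\sum_{k=0}^m\lambda_k\,n(n-1)\cdots(n-k+1).$$

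Since $\pi(n)\ge\lambda_0>0$ for $n=0,1,\dots$, we may define the polynomial

$$g=\pi(\mathcal N)^{-1}\sum_\alpha c_\alpha\delta^\alpha v_\alpha.$$

Expand each profile in the Hermite polynomials $\mathrm{He}_n$. The function $\delta^\alpha[\mathrm{He}_n(w\cdot x)]$ belongs to $\mathcal M(\alpha,w)$ and is an eigenfunction of $\mathcal N$ with eigenvalue $n+|\alpha|$. Hence $g\in\mathcal M$, with polynomial profiles.

By construction $\sum_\alpha c_\alpha\delta^\alpha(D^\alpha g-v_\alpha)=0$. Multiply by $f-g$ and integrate by parts against $\mu$. This shows that the cross terms vanish in

$$\sum_\alpha c_\alpha\int(D^\alpha f-v_\alpha)^2d\mu=\sum_\alpha c_\alpha\int(D^\alpha f-D^\alpha g)^2d\mu+\sum_\alpha c_\alpha\int(D^\alpha g-v_\alpha)^2d\mu.$$

Thus $g$ satisfies the required strict inequality. The polynomial approximants of Lemma A.2(a) converge to $g$ in $L_2(\mu)$ with all their derivatives, so one of them satisfies it too. □

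**Proof of Theorem 3.7.** The rule (2) is the Helmholtz projection, and its higher order analogue, applied to each plane wave. In the sense of distributions,

$$D^{2\alpha}[G(w\cdot x+b)]=w^{2\alpha}|w|^{-2m}\,\Delta^m[G(w\cdot x+b)],\qquad|\alpha|=m.$$

Hence $\Delta^m\bar g=\sum_{|\alpha|=m}(m!/\alpha!)D^{2\alpha}g_\alpha$. Let $e_\alpha=D^\alpha(f-g_\alpha)$ on $U$, extended by zero. Then

$$\Delta^m(f-\bar g)=\sum_{|\alpha|=m}\frac{m!}{\alpha!}D^\alpha e_\alpha\qquad\text{in }U.$$

Let $E$ be the standard fundamental solution of $\Delta^m$. Its derivatives of order less than $2m$ are locally integrable. Convolution with those of order $2m$ is bounded on $L_p$ by the Calderón–Zygmund theorem (Stein, 1970). Therefore

$$e=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,(D^\alpha E)*e_\alpha$$

satisfies $\|e\|_{m,p,U}\le C\varepsilon$. The function $u=f-\bar g-e$ satisfies $\Delta^mu=0$ in $U$. This proves (i).

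By the interior analyticity estimates for $\Delta^m$, the function $u$ extends holomorphically to a complex neighborhood of $\operatorname{cl}V$ that does not depend on $u$. It is bounded there by

$$C\|u\|_{p,U}\le C\big(\|f-\bar g\|_{p,U}+\varepsilon\big).$$

By Theorem 2.3, $u$ is $m$-uniformly within $\varepsilon$ on $V$ of a polynomial of degree at most $C\log(2+\|f-\bar g\|_{p,U}/\varepsilon)$. Approximate this polynomial within $\varepsilon$ using Theorem 2.2, and add the resulting units to $\bar g$. This proves (ii). □
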